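\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\est}{\hat{\theta}_T^{\mathrm{A2IPW}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Efficient Inference in Adaptive Experiments:\\ A Short Proof by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the central limit theorem of Cook, Mishler and Ramdas for the Adaptive Augmented Inverse-Probability Weighted estimator of the \emph{Average Treatment Effect}. We give a one-page proof that uses no martingale central limit theorem and checks no Lindeberg condition. The adaptive experiment is run alongside a non-adaptive one, with the same subjects and the same random numbers. One exact second-moment identity shows that the two estimators agree to first order, and the classical central limit theorem finishes the argument. The original proof relies on a conditional moment bound that is absent from the original statement. We show that the statement is false without this bound, and therefore list it as a hypothesis. Under the remaining hypotheses alone, the same argument gives normality up to an explicit remainder, which vanishes whenever the variance condition of the martingale approach holds.
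\end{abstract}

\section{Introduction}\label{sec:intro}

In an adaptive A/B test, the probability of treating each new subject is revised in light of earlier outcomes. This lets the analyst send more subjects to the noisier arm and so estimate the Average Treatment Effect (ATE) more precisely. It also makes the observations dependent, so the textbook justification of a confidence interval no longer applies directly.

\citet{kato2020} proved that the Adaptive Augmented Inverse-Probability Weighted (A2IPW) estimator is asymptotically normal and efficient when outcomes, regression estimates and inverse propensities are bounded. The main theorem of \citet[Theorem~1]{cook2024} allows unbounded outcomes and a propensity floor that tends to zero. Its proof applies the martingale central limit theorem (CLT) of \citet{dvoretzky1972}. It splits the conditional variance into three terms, treats each in a separate lemma, passes to time averages, and then turns to a Lindeberg condition.

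The later analyses of fully sequential designs that we know of also rest on martingale limit theory. \citet{sengupta2025} and \citet{lizhao2026} use it in the design-based framework. \citet[Theorem~C.4]{saco2026} and \citet[Appendix~E.2]{lisimchi2026} use orthogonality of martingale differences to replace the estimated regression by the true one. They keep the adaptive assignments, so their leading term is still a dependent sum.

For designs with a fixed number of batches, comparison with a non-adaptive experiment is an established idea \citep{hahn2011}. The closest work to ours is that of \citet{liowen2023}. They generate assignments by thresholding uniform variables and prove equivalence to an oracle estimator in the limiting non-adaptive experiment, using sample splitting and fourth-root convergence rates. \citet{ma2026} combine a coupling with Donsker conditions for learned labeling policies. We borrow the coupling from this line of work and the orthogonality step from the previous one. Our observation is that, once the experiments are coupled, the error from the policy is a martingale difference too, and its variance has a closed form. Both errors can then be removed in one step, leaving an iid sum.

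This paper makes two contributions.
\begin{itemize}
\item \textbf{A simpler proof:} We derive the theorem of \citet{cook2024} from the iid CLT and one second-moment calculation. Appendix~\ref{app:main} contains the entire argument.
\item \textbf{A necessary correction:} The theorem cannot be proved exactly as printed. Its proof takes a moment bound to follow from the hypotheses, and we give an example in which the hypotheses hold while both the bound and the conclusion fail. Theorem~\ref{thm:main} states this bound explicitly. Theorem~\ref{thm:nobound} shows what holds without it.
\end{itemize}

\section{Setting and Fixed-Time Inference}\label{sec:setting}

\subsection{The Adaptive Experiment}\label{sec:dgp}

The model is that of \citet{kato2020} and \citet{cook2024}. Subject $t$ has a context $X_t$ and integrable potential outcomes $Y_t(0),Y_t(1)$. These triples are iid, and each is independent of the past. Given $X_t$ and the history $\Omega_{t-1}=\{(X_s,A_s,Y_s):s<t\}$, a treatment $A_t\in\{0,1\}$ is drawn independently of the potential outcomes, taking the value $a$ with probability $\pi_t(a\mid X_t)$. The analyst then observes $Y_t=Y_t(A_t)$.

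The policy $\pi_t$ may depend on $\Omega_{t-1}$ in any way, and we suppress this in the notation. It is truncated at a level $k_t\in[2,\infty)$, which may also depend on $\Omega_{t-1}$. All we use about truncation is that
\[
\pi_t(a\mid x)\ge 1/k_t\qquad\text{for all }a,x .
\]

\subsection{The Estimator and the Efficiency Bound}

\paragraph{Notation:} The ATE is $\theta_0=\E[Y_t(1)-Y_t(0)]$. Write $f(a,x)$ and $v(a,x)$ for the mean and variance of $Y_t(a)$ given $X_t=x$, and let $\hat f_{t-1}$ be an estimate of $f$ computed from $\Omega_{t-1}$. For a function $g(a,x)$, set $\norm{g}_r=\max_a\big(\int|g(a,x)|^r\,d\Prob(x)\big)^{1/r}$. The integral is over the context only, so the norm of a data-dependent function is random.

\paragraph{Estimator:} The A2IPW estimator is $\est=T^{-1}\sum_{t=1}^T h_t$, where $h_t=h_t(1)-h_t(0)$ and
\begin{equation}\label{eq:score}
h_t(a)=\frac{\ind[A_t=a]}{\pi_t(a\mid X_t)}\big(Y_t(a)-\hat f_{t-1}(a,X_t)\big)+\hat f_{t-1}(a,X_t).
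\end{equation}
We put $z_t=h_t-\theta_0$ and $s_t=\E[z_t^2\mid\Omega_{t-1}]$.

\paragraph{Efficiency:} For iid data collected under a fixed policy $\pi$, \citet[Theorem~1]{hahn1998} showed that the semiparametric variance bound for $\theta_0$ is
\begin{equation}\label{eq:sigma}
\sigma^2=\E\left[\sum_{a=0}^1\frac{v(a,X_t)}{\pi(a\mid X_t)}+\big(f(1,X_t)-f(0,X_t)-\theta_0\big)^2\right].
\end{equation}
We use this result only to interpret $\sigma^2$, which is taken to be finite throughout, as a limit $N(0,\sigma^2)$ requires. Following \citet{cook2024}, we call the estimator \emph{semiparametric efficient} if its asymptotic variance is the minimum of \eqref{eq:sigma} over policies. The minimizer is $\pi^{\mathrm{AIPW}}(a\mid x)\propto\sqrt{v(a,x)}$ \citep{hahn2011}.

\subsection{The Central Limit Theorem}\label{sec:clt}

\begin{theorem}[Asymptotic Normality of $\est$]\label{thm:main}
In the experiment of Section~\ref{sec:dgp}, suppose that for some nonrandom policy $\pi$ and finite constants $C_1,C_2,M$:
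\begin{itemize}
\item[\textup{(A1)}] $1/\pi(a\mid x)\le C_1$ and $v(a,x)\le C_2$ for all $a,x$;
\item[\textup{(A2)}] $k_t\norm{\hat f_{t-1}-f}_2=\oP(1)$ and $k_t\norm{\pi_t-\pi}_2=\oP(1)$;
\item[\textup{(A3)}] $s_t\le M$ almost surely for all $t$.
\end{itemize}
Then
\[
\sqrt T\big(\est-\theta_0\big)\xrightarrow{d}N(0,\sigma^2).
\]
When $\pi=\pi^{\mathrm{AIPW}}$, the estimator is semiparametric efficient.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The statement differs from the one printed by \citet{cook2024} in two places.

First, in place of (A3), they list bounds on the conditional variances of $\hat f_t$ and $\pi_t$. Their Appendix~A.3 asserts (A3) as a consequence, and their Appendix~A.4.1 needs it for uniform integrability. Section~\ref{sec:bound} shows that it is not a consequence and cannot simply be omitted. We do not need the two variance bounds.

Second, they print the regression condition with $\hat f_t$, but their Appendix~B.1 applies it to $\hat f_{t-1}$, the estimate used in round $t$. We state it as it is applied. Appendix~\ref{app:index} shows that the printed index also suffices for every nondecreasing schedule $k_t$, and that it can fail for an oscillating one.

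\begin{remark}[Weaker Rates]\label{rem:rates}
The proof uses \textup{(A2)} only through $k_t\norm{\hat f_{t-1}-f}_2^2=\oP(1)$ and $k_t\norm{\pi_t-\pi}_1=\oP(1)$. Thus the regression error may be $\oP(k_t^{-1/2})$ instead of $\oP(k_t^{-1})$.
\end{remark}

\begin{remark}[Confidence Intervals]
The proof constructs iid variables $h_t^*$ of variance $\sigma^2$ with $\E(h_t-h_t^*)^2\to0$. The empirical standard deviation $\hat\sigma_T$ of $h_1,\dots,h_T$ differs from that of $h_1^*,\dots,h_T^*$ by at most $\big(T^{-1}\sum_{t\le T}(h_t-h_t^*)^2\big)^{1/2}$. Hence $\hat\sigma_T\xrightarrow{p}\sigma$, and the Wald interval is asymptotically valid when $\sigma>0$.
\end{remark}

\section{Inference Without the Moment Bound}\label{sec:bound}

\subsection{A Counterexample}

Convergence in probability need not pass to time averages. \citet{bibaut2020}, building on an answer of Pinelis, demonstrate this kind of failure with independent rare events. The same mechanism can be built into a policy.

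\begin{proposition}[Failure Without (A3)]\label{prop:counter}
There is an experiment with outcomes in $\{-1,1\}$, exact regression estimates $\hat f_t=f=0$, increasing $k_t$ and $\pi=\pi^{\mathrm{AIPW}}$, in which \textup{(A1)} and \textup{(A2)} hold and $\hat f_t$ and $\pi_t$ have zero variance given $\Omega_{t-1}$, yet
\[
\liminf_{T\to\infty}\Prob\Big(\sqrt T\,\big|\est-\theta_0\big|\ge T^{1/4}\Big)\ge\frac12 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:counter}. This experiment meets every printed hypothesis of \citet[Theorem~1]{cook2024}, with either index on the regression estimate, and the normalized error is not even tight.

\subsection{An Explicit Remainder}

Rounds that violate (A3) are the only obstruction to normality.

\begin{theorem}[Normality up to a Remainder]\label{thm:nobound}
Assume only \textup{(A1)} and \textup{(A2)}. Fix any $M>\sigma^2$ and let $R_T=T^{-1/2}\sum_{t=1}^T z_t\ind[s_t>M]$. Then
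\[
\sqrt T\big(\est-\theta_0\big)-R_T\xrightarrow{d}N(0,\sigma^2).
\]
Moreover, $R_T=\oP(1)$, so that the conclusions of Theorem~\ref{thm:main} hold, if either
\begin{itemize}
\item[\textup{(i)}] the two limits in \textup{(A2)} hold almost surely, or
\item[\textup{(ii)}] $T^{-1}\sum_{t=1}^T s_t\xrightarrow{p}\sigma^2$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:nobound}. Condition (ii) is the first of the two hypotheses of the martingale CLT invoked by \citet{cook2024}. Under (A1) and (A2), the coupling therefore covers every experiment in which that CLT could deliver their conclusion.

\section{Conclusion}

When the policy and the regression settle down, the A2IPW scores are close in mean square to the iid scores of a non-adaptive experiment. The discrepancies are orthogonal over time, so they are negligible on the $\sqrt T$ scale. This accounts for both normality and efficiency, provided that rare rounds do not carry excessive variance. The argument depends on a nonrandom limiting policy. Designs without one call for other tools, such as the self-normalization studied by \citet{saco2026}.

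\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Roadmap}

We construct iid scores $h_t^*$, bound the second moment of $h_t-h_t^*$, and sum. The only CLT we use is the Lindeberg--L\'evy theorem: if $\zeta_t$ are iid with mean zero and variance $\sigma^2<\infty$, then $T^{-1/2}\sum_{t\le T}\zeta_t\xrightarrow{d}N(0,\sigma^2)$.

\subsection{The Coupled Experiment}\label{app:coupling}

Let $U_1,U_2,\dots$ be iid uniform on $[0,1]$ and independent of the subjects. Set
\[
A_t=\ind[U_t\le\pi_t(1\mid X_t)],\qquad A_t^*=\ind[U_t\le\pi(1\mid X_t)].
\]
The first rule reproduces the law of the data in Section~\ref{sec:dgp}, so we may assume that the data arise in this way. Let $\F_t$ be generated by the subjects and uniforms up to time $t$. Since $z_t$ depends on the past only through $\Omega_{t-1}$, we have $s_t=\E[z_t^2\mid\F_{t-1}]$.

Define $h_t^*(a)$ by \eqref{eq:score} with $(A_t^*,\pi,f)$ in place of $(A_t,\pi_t,\hat f_{t-1})$, and let $h_t^*=h_t^*(1)-h_t^*(0)$. The $h_t^*$ are iid. Given $X_t$, the two weighted residuals in $h_t^*$ are centered and their product is zero. So $h_t^*$ has conditional mean $f(1,X_t)-f(0,X_t)$ and conditional variance $\sum_a v(a,X_t)/\pi(a\mid X_t)$. Hence $z_t^*=h_t^*-\theta_0$ has mean zero and variance $\sigma^2$.

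\subsection{The Coupling Error}

Write $d_t=h_t-h_t^*=z_t-z_t^*$ and $q_t=\E[d_t^2\mid\F_{t-1}]$.

\begin{lemma}[Coupling Error]\label{lem:error}
Under \textup{(A1)}, we have $\E[d_t\mid\F_{t-1},X_t]=0$ and
\[
q_t\le4k_t\Big(C_1C_2\norm{\pi_t-\pi}_1+\norm{\hat f_{t-1}-f}_2^2\Big).
\]
\end{lemma}

\begin{proof}
Fix an arm $a$, and let $\E_t$ denote expectation given $(\F_{t-1},X_t)$. Under this conditioning,
\[
p=\pi_t(a\mid X_t),\qquad p^*=\pi(a\mid X_t),\qquad \delta=\hat f_{t-1}(a,X_t)-f(a,X_t)
\]
are constants. The weights $W=\ind[A_t=a]/p$ and $W^*=\ind[A_t^*=a]/p^*$ are functions of $U_t$ with mean one. The residual $\varepsilon=Y_t(a)-f(a,X_t)$ is centered and independent of $U_t$. By \eqref{eq:score},
\[
D_a:=h_t(a)-h_t^*(a)=(W-W^*)\,\varepsilon+(1-W)\,\delta ,
\]
and the two terms on the right are centered and orthogonal. The events $\{A_t=a\}$ and $\{A_t^*=a\}$ are nested, because they use the same $U_t$. Therefore
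\[
\E_t(W-W^*)^2=\frac1p+\frac1{p^*}-\frac{2\min(p,p^*)}{p\,p^*}=\frac{|p-p^*|}{p\,p^*},
\]
and so
\begin{equation}\label{eq:identity}
\E_tD_a^2=v(a,X_t)\,\frac{|p-p^*|}{p\,p^*}+\Big(\frac1p-1\Big)\delta^2\;\le\;k_t\big(C_1C_2|p-p^*|+\delta^2\big).
\end{equation}
Now $d_t=D_1-D_0$ gives $\E_td_t=0$ and $d_t^2\le2D_1^2+2D_0^2$. Integrate \eqref{eq:identity} over $X_t$ to finish.
\end{proof}

\subsection{Normality and Efficiency}\label{app:sum}

By Lemma~\ref{lem:error} and (A2), $q_t\xrightarrow{p}0$, since $\norm{\cdot}_1\le\norm{\cdot}_2$ and $k_t\le k_t^2$. By (A3), $q_t\le2s_t+2\sigma^2\le2M+2\sigma^2$. Bounded convergence gives $\E d_t^2=\E q_t\to0$. The $d_t$ are martingale differences, hence orthogonal, so
\[
\E\Big(\frac1{\sqrt T}\sum_{t=1}^Td_t\Big)^2=\frac1T\sum_{t=1}^T\E d_t^2\longrightarrow0 .
\]
The Lindeberg--L\'evy and Slutsky theorems now yield
\[
\sqrt T\big(\est-\theta_0\big)=\frac1{\sqrt T}\sum_{t=1}^Tz_t^*+\oP(1)\xrightarrow{d}N(0,\sigma^2).
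\]
Finally, Cauchy--Schwarz gives $\sum_av(a,x)/\pi(a\mid x)\ge\big(\sum_a\sqrt{v(a,x)}\big)^2$ for every policy, with equality at $\pi^{\mathrm{AIPW}}$. This policy therefore minimizes \eqref{eq:sigma}. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Let $X_t$ be uniform on $[0,1]$, and let $Y_t(0)=Y_t(1)=\xi_t$ be a fair random sign independent of $X_t$. Then $f=0$, $v=1$, $\theta_0=0$ and $\pi^{\mathrm{AIPW}}=1/2$. Take $\hat f_t=0$, $\pi=1/2$, $k_t=2t^{3/4}$ and
\[
\pi_t(1\mid x)=\begin{cases}1/k_t&\text{if }t\ge2\text{ and }X_{t-1}\le t^{-1/8},\\ 1/2&\text{otherwise.}\end{cases}
\]
This policy is unchanged by truncation and is constant given $\Omega_{t-1}$. Condition (A1) is clear, and (A2) holds because $\Prob(\pi_t\ne\pi)\le t^{-1/8}$.

Generate the treatments as in Appendix~\ref{app:coupling}. Then $h_t=c_t\xi_t$, where $c_t$ depends only on $(X_{t-1},U_t)$. The events $E_t=\{X_{t-1}\le t^{-1/8},\ U_t\le1/k_t\}$, $t\ge2$, are independent with probabilities $t^{-7/8}/2$, and $c_t=k_t$ on $E_t$. For $T\ge2$, with probability at least $1-\exp(-T^{1/8}/4)$, some $E_t$ with $T/2<t\le T$ occurs. For that $t$ we have $c_t\ge T^{3/4}$.

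Condition on all contexts and uniforms, and suppose that such a $t$ exists. Flipping $\xi_t$ preserves the law of the signs and moves $\sum_{s\le T}h_s$ by $2c_t$. At least one of the two values of the sum has modulus at least $c_t$. Thus
\[
\Prob\Big(\Big|\sum_{s=1}^Th_s\Big|\ge T^{3/4}\Big)\ge\frac12\Big(1-e^{-T^{1/8}/4}\Big),
\]
which proves the claim. \qed

\section{Proof of Theorem~\ref{thm:nobound}}\label{app:nobound}

Lemma~\ref{lem:error} still gives $q_t\xrightarrow{p}0$. The conditional triangle inequality gives $|\sqrt{s_t}-\sigma|\le\sqrt{q_t}$, so $s_t\xrightarrow{p}\sigma^2$ and $\Prob(s_t>M)\to0$. The variables
\[
z_t\ind[s_t\le M]-z_t^*=d_t\ind[s_t\le M]-z_t^*\ind[s_t>M]
\]
are martingale differences with conditional second moments $q_t\ind[s_t\le M]+\sigma^2\ind[s_t>M]$. These moments are at most $2M+2\sigma^2$ and tend to zero in probability. The argument of Appendix~\ref{app:sum}, with these variables in place of $d_t$, proves the first claim.

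Under (i), $s_t\to\sigma^2$ almost surely. Only finitely many $t$ then have $s_t>M$, so $R_T\to0$ almost surely.

Under (ii), let $V_T=\sum_{t\le T}s_t\ind[s_t>M]$. Bounded convergence gives $s_t\ind[s_t\le M]\to\sigma^2$ in $L^1$. Averaging and subtracting from (ii) shows that $V_T/T\xrightarrow{p}0$. Fix $\eta>0$. Since $V_t$ is nondecreasing and $\F_{t-1}$-measurable, the sum
\[
\frac1{\sqrt T}\sum_{t=1}^Tz_t\ind[s_t>M,\ V_t\le\eta T]
\]
has orthogonal terms and second moment at most $\eta$. It equals $R_T$ when $V_T\le\eta T$. Hence, for every $\epsilon>0$,
\[
\Prob(|R_T|>\epsilon)\le\eta/\epsilon^2+\Prob(V_T>\eta T).
\]
This is the standard stopping argument behind Lenglart's inequality. Let $T\to\infty$ and then $\eta\to0$. \qed

\section{The Index of the Regression Estimate}\label{app:index}

This appendix is not needed for the proofs above. Suppose that the regression condition in Theorem~\ref{thm:main} is replaced by its printed form, $k_t\norm{\hat f_t-f}_2=\oP(1)$. If $k_t=O(k_{t-1}^2)$, Remark~\ref{rem:rates} applies and nothing changes. This covers bounded, polynomial and geometric schedules, including all those used in the simulations of \citet{cook2024}.

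\paragraph{Every nondecreasing schedule works.} Let $H_t$ be the event that both $t\norm{\pi_t-\pi}_2\le1$ and $\min_a\pi_t(a\mid X_t)<1/(2C_1)$. The second condition forces $|\pi_t(1\mid X_t)-\pi(1\mid X_t)|>1/(2C_1)$, so Markov's inequality given $\F_{t-1}$ yields $\Prob(H_t)\le4C_1^2/t^2$. By Borel--Cantelli, we may replace $d_t$ by $d_t\ind[H_t^c]$ in Appendix~\ref{app:sum}. These are still martingale differences, since $H_t$ is determined by $(\F_{t-1},X_t)$. Their conditional second moments $q_t'$ are at most $2M+2\sigma^2$.

The identity in \eqref{eq:identity} gives
\[
q_t'\le4C_1C_2k_t\norm{\pi_t-\pi}_2+4\big(k_{t-1}^2+2C_1\big)\norm{\hat f_{t-1}-f}_2^2
\]
whenever $k_t\le k_{t-1}^2$. The same bound holds whenever $t\norm{\pi_t-\pi}_2\le1$, because then $1/p\le2C_1$ outside $H_t$. The right side is $\oP(1)$. In any other round, either $k_t\norm{\pi_t-\pi}_2>1$, which has vanishing probability, or $k_{t-1}^2<k_t<t$. Each round of the last kind at least doubles $\log k_t$, so there are $O(\log\log T)$ of them up to time $T$. Hence $T^{-1}\sum_{t\le T}\E q_t'\to0$, which is all that Appendix~\ref{app:sum} requires.

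\paragraph{An oscillating schedule can fail.} Use the subjects of Appendix~\ref{app:counter} with $\pi=1/2$, so that $\sigma^2=4$. Let $k_t=2$ for odd $t$ and $k_t=2t^{1/8}$ for even $t$. For even $t$ and $x\le k_t^{-3}$, set $\pi_t(1\mid x)=1/k_t$ and $\hat f_{t-1}(1,x)=k_t$. In all other cases set $\pi_t(1\mid x)=1/2$ and $\hat f_{t-1}(a,x)=0$. Both $k_t\norm{\pi_t-\pi}_2$ and $k_{t-1}\norm{\hat f_{t-1}-f}_2$ vanish for odd $t$ and are at most $2k_t^{-1/2}$ for even $t$.

The $h_t$ are independent and centered, with $|h_t|=O(t^{1/4})$. Their variance is $4$ for odd $t$, while for even $t$ it is
\[
4\big(1-k_t^{-3}\big)+k_t^{-3}\Big(k_t+\frac{k_t}{k_t-1}+k_t^2(k_t-1)\Big)\longrightarrow5 .
\]
So (A1), (A3) and the printed rates all hold. However, the summands are uniformly $o(\sqrt T)$ and their average variance tends to $9/2$, so the Lindeberg--Feller theorem gives the limit $N(0,9/2)$ instead of $N(0,4)$. For unrestricted schedules, the condition must therefore be placed on $\hat f_{t-1}$, as in (A2).

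\end{document}
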